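# Message Passing Delays Linear Extrapolation: A Sharp Law for Every Graph and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagational MLP (PMLP) is trained without a graph and uses message passing only at test time. Yang et al. (2023) showed that an infinitely wide two-layer PMLP becomes linear as one node's feature moves to distance $t$, and bounded the error in its slope through the maximum neighboring degree and a feature similarity. We determine the worst-case error for every graph, every depth $L$ and every $t>0$. Up to factors polynomial in $L$ and independent of the graph, the relative error is $\mathbb E\min\{1,D^2/t^2\}$, where $D$ is an effective degree seen by a random walk conditioned to reach the shifted node.

The upper bound also covers GNNs trained on any fixed graph, and it gives an absolute error $O(1/t)$ with no dependence on degrees. The lower bound proves that message passing delays linearization, even when all node features point in the same direction. Finally, we show that transductive training changes the behavior altogether. If one labeled node sees the shifted node during training, then under a nondegeneracy condition every prediction tends to a finite limit.

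## 1 Introduction

*Graph Neural Networks* (GNNs) alternate the feed-forward layers of a *Multi-Layer Perceptron* (MLP) with message passing along edges. Yang et al. (2023) separated these two ingredients by training an MLP and inserting message passing afterwards. The resulting PMLP is often as accurate as a GNN on node-level tasks.

Their explanation concerns *extrapolation* in the *Neural Tangent Kernel* (NTK) regime (Jacot et al., 2018). A ReLU MLP becomes linear along rays that leave the training data (Xu et al., 2021). Yang et al. proved that a two-layer PMLP does too, with an error bound that grows with node degrees, and read this as a slower transition. An upper bound cannot show that a transition is slow, however, and theirs does not cover deeper networks.

In this work, we identify the graph quantity that governs the transition and bound the error by it from both sides.

### 1.1 Theoretical Results and Implications

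**∘ One function of the graph gives the rate.** At any depth, the limiting slope is proportional to a random-walk probability $p$. The relative error is at most a function $R(t)$ defined by the conditioned walk (Theorem 2). On every graph and at every $t$, this bound is attained up to a polynomial in the depth (Theorem 3).

**∘ The maximum degree can be removed.** We have $R(t)\le 2/(pt)$ (Corollary 4). For two layers, $1/p$ is the harmonic mean of the degrees around the test node, which stays bounded when a neighbor becomes a large hub.

**∘ Transductive GNNs saturate.** If the shifted node lies in the receptive field of a labeled node during training, the predictions converge instead of growing linearly (Theorem 5).

### 1.2 Significance for Graph Learning

The results say when message passing postpones linearization. In the worst case, an isolated outlier must move farther than it would for an MLP, by a factor that is exponential in the depth on tree-like graphs. A shift shared by all nodes gives no delay. The results also separate PMLP from a transductively trained GNN, whose outputs can differ by an unbounded amount.

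## 2 Background and Model Formulation

The test graph has a finite node set $V$ and features $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. Fix a unit vector $v$, a set $A\subseteq V$ of shifted nodes and a test node $o$. At distance $t$, node $i$ has feature $x_i+t\mathbf 1_A(i)v$. Every input carries a bias coordinate, and we write
$$\hat x_i(t)=[\,x_i+t\mathbf 1_A(i)v\mid1\,],\qquad u=[v\mid0],\qquad e=[0\mid1].$$

### 2.1 Infinitely Wide GNNs and PMLPs

The network has $L\ge2$ layers. Layer $\ell$ starts with message passing by a row-stochastic matrix $P_\ell$. *Average aggregation* means $P_\ell(i,k)=1/\tilde d_i$ for $k\in\mathcal N_i\cup\{i\}$, where $\tilde d_i$ is the degree including the self-loop. Since the matrices may differ between layers, row-normalized SGC- and APPNP-style models are included.

Training uses any finite graph with features in the unit ball and row-stochastic matrices $Q_\ell$. PMLP is the case $Q_\ell=I$.

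**Representations.** Let $\mathcal H_1=\mathbb R^{d+1}$. Given $\mathcal H_\ell$, take a centered Gaussian field $g$ on it with $\mathbb E\,g(z)g(y)=\langle z,y\rangle$. Let $\mathcal H_{\ell+1}$ be the $L^2$ space of this field, and put $\Phi(z)=\sqrt2\max\{g(z),0\}$. The test representations are
$$z_i^1=\sum_kP_1(i,k)\hat x_k(t),\qquad z_i^{\ell+1}=\sum_kP_{\ell+1}(i,k)\Phi(z_k^\ell).$$
The training representations $y_j^\ell$ are defined in the same way from the training inputs and the $Q_\ell$.

**Neural Tangent Kernel.** Let $\kappa(c)=1-\arccos(c)/\pi$, and let $c^\ell_{ij}$ be the cosine of the angle between $z_i^\ell$ and $y_j^\ell$. The kernel between test and training nodes is given by $\Theta^1_{ij}=\langle z_i^1,y_j^1\rangle$ and
$$\Theta^{\ell+1}_{ij}=\langle z_i^{\ell+1},y_j^{\ell+1}\rangle+\sum_{k,m}P_{\ell+1}(i,k)\,Q_{\ell+1}(j,m)\,\kappa(c^\ell_{km})\,\Theta^\ell_{km}.\tag{1}$$
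This is the node-level graph NTK (Du et al., 2019; Yang et al., 2023, Appendix B.2) on the disjoint union of the two graphs. As in Yang et al., the trained model is the kernel regression predictor
$$f(t)=\sum_j\lambda_j\Theta^L_{oj}(t).$$
Except in Section 3.3, the coefficients $\lambda$ do not depend on $t$. For PMLP they are those of the MLP, so they do not depend on the graph either.

For a unit vector $h\in\mathbb R^{d+1}$, put $h^1=h$ and $h^{\ell+1}=\Phi(h^\ell)$. Let $T_j^\ell(h)$ be the kernel (1) for an isolated test node with input $h$, and set
$$c_v=\sum_j\lambda_jT_j^L(u).$$
This is the limiting slope at an isolated node. For PMLP it is the limiting slope of the MLP.

### 2.2 Linking Propagation to Random Walks

Run a walk from the output back to the input. It starts at $I_L=o$ and moves from $I_\ell$ to $I_{\ell-1}$ according to $P_\ell$. Define
$$q^\ell=P_\ell\cdots P_1\mathbf 1_A,\qquad M_\ell=q^\ell_{I_\ell},\qquad p=q^L_o.$$
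Thus $M_\ell$ is the conditional probability that $I_0\in A$, given the walk down to layer $\ell$, and $p=\Pr(I_0\in A)$. If $p=0$ then $f$ is constant, so we assume $p>0$.

Let $\mathbb E_*$ denote expectation conditional on $I_0\in A$. The *effective degree* and the *rate function* are
$$D=\max_{1\le\ell\le L-1}\frac1{M_\ell},\qquad R(t)=\mathbb E_*\min\Big\{1,\frac{D^2}{t^2}\Big\}.$$
We study the slope $s(t,\Delta t)=(f(t+\Delta t)-f(t))/\Delta t$. When $c_v\ne0$, its relative error is
$$\operatorname{Err}(t,\Delta t)=\Big|\frac{s(t,\Delta t)}{p\,c_v}-1\Big|.$$
Throughout, $C$ denotes an absolute constant.

## 3 Theoretical Insights on Extrapolation

### 3.1 The Rate at Every Depth

We first recall the known result.

**Theorem 1 (Yang et al., 2023, Theorems 4 and 5).** *Consider a two-layer PMLP with average aggregation, $A=\{o\}$ and $x_o=0$. Then $s(t,\Delta t)\to c_v\sum_{i\in\mathcal N_o\cup\{o\}}(\tilde d_o\tilde d_i)^{-1}$ as $t\to\infty$. For normalized features,*
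$$\operatorname{Err}(t,\Delta t)=O\bigg(\frac{1+(\tilde d_{\max}-1)\sqrt{1-\alpha_{\min}^2}}{t}\bigg).$$
*Here $\tilde d_{\max}$ is the largest degree in $\mathcal N_o\cup\{o\}$, and $\alpha_{\min}$ is the smallest cosine similarity between one of these nodes and the average of its neighbors.*

Our upper bound holds at every depth and every distance.

**Theorem 2.** *For every model of Section 2 and all $t,\Delta t>0$,*
$$|s(t,\Delta t)-p\,c_v|\le L^C\,\|\lambda\|_1\,p\,R(t).$$

The bound is attained on every graph, by training data that do not depend on the graph.

**Theorem 3.** *Let $d\ge2$. There are a number $K\in[2,L^C]$ and two points $x_+,x_-$ in the unit ball, depending only on $L$ and $v$, with the following property. Train one PMLP on the single sample $(x_+,1)$ and another on $(x_-,1)$. Both have $c_v>0$. Take any $V,P_1,\dots,P_L,A,o$ with $p>0$, and let $x_i=v$ for all $i$. Then for every $t>0$,*
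$$L^{-C}R(t)\le\max_\pm\operatorname{Err}_\pm\big(t,(K-1)t\big)\le\max_\pm\sup_{\Delta t>0}\operatorname{Err}_\pm(t,\Delta t)\le L^CR(t).$$

**Remark.** The long step in Theorem 3 is not essential. Splitting $[t,Kt]$ into equal pieces gives the same lower bound on at least one piece.

**Corollary 4.**

*(a) We always have $pR(t)\le2/t$. Hence, with no dependence on the size or degrees of the test graph,*
$$|s(t,\Delta t)-p\,c_v|\le\frac{L^C\|\lambda\|_1}{t}.$$

*(b) For average aggregation and $A=\{o\}$, the number $p$ is the $L$-step return probability, and*
$$\lim_{t\to\infty}t^2R(t)=\mathbb E_*D^2\ge p^{-2}.$$

### 3.2 Comparing MLP and PMLP

**Two Layers.** In the setting of Theorem 1, $p$ is the sum that appears there, $D=\tilde d_{I_1}$, and
$$R(t)=\frac{\sum_{i\in\mathcal N_o\cup\{o\}}\tilde d_i^{-1}\min\{1,\tilde d_i^2/t^2\}}{\sum_{i\in\mathcal N_o\cup\{o\}}\tilde d_i^{-1}}.$$
For a fixed graph, Theorem 2 therefore implies Theorem 1. Uniformly over graphs, it gives $\operatorname{Err}=O(1/(pt))$ with $1/p\le\min\{\tilde d_{\max},\tilde d_o^2\}$.

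For example, let $o$ be a leaf attached to a hub of degree $n$. For dissimilar features, Theorem 1 gives $O(n/t)$, while we obtain $O(1/t)$. This is optimal, because $R(n)\ge1/n$.

**Feature Similarity.** On the complete graph with $n$ nodes and $A=\{o\}$, we have $p=1/n$ and $D=n$ at every depth. Taking $t=n$ in Theorem 3 shows that the order $1/t$ in Corollary 4(a) is optimal at every depth.

In this example $\alpha_{\min}=1$, yet the relative error at $t=n$ does not tend to zero as $n$ grows. So the bound of Theorem 1 cannot hold uniformly over graphs, and similar features do not reduce PMLP to MLP. The reason is the bias coordinate. The proof of Theorem 1 attaches it to the test node only, whereas the neighbors carry it too.

**Depth.** An MLP has $D=1$. By Corollary 4(b), message passing multiplies the asymptotic rate function by at least $p^{-2}$. Suppose the graph agrees with a $k$-regular tree, $k\ge3$, within distance $L$ of $o$. The spectral radius of the tree (Kesten, 1959) gives
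$$p\le\Big(\frac{1+2\sqrt{k-1}}{k+1}\Big)^L.$$
The delay is then exponential in $L$, which outweighs the polynomial factors in Theorem 3. In contrast, if $A=V$, then $D=1$ on every graph.

### 3.3 Transductive Training

Yang et al. state that their conclusions extend to transductive GNNs. This is so when the weights are fixed before the shift, as in Theorem 2. Now suppose the shifted nodes are present during training. The two graphs coincide, and $y_j^\ell=z_j^\ell$. For a labeled set $S$, fixed labels $Y$ and a ridge parameter $\varrho\ge0$, the coefficients are
$$\lambda_S(t)=(\Theta^L_{SS}(t)+\varrho I)^{-1}Y.$$
If $q_j^L=0$ for all $j\in S$, training does not see the shift and Theorem 2 applies. The remaining case is different.

**Theorem 5.** *Suppose that $q_j^L>0$ for some $j\in S$, and that the smallest eigenvalue of $\Theta^L_{SS}(t)+\varrho I$ stays bounded away from zero for large $t$. Then the prediction at every node converges to a finite limit as $t\to\infty$.*

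*The eigenvalue condition holds whenever $\varrho>0$. For $L=2$ and $\varrho=0$, it holds whenever $\Theta^2_{SS}(t)$ is invertible for all large $t$.*

**Implications.** The limiting slope of the transductive GNN is zero for every choice of labels. A PMLP whose labeled nodes are not shifted has limiting slope $p\,c_v$. Whenever $c_v\ne0$, the two predictions move apart linearly in $t$.

## 4 Related Works

**Extrapolation of ReLU Networks.** Finite ReLU networks are eventually affine along rays (Hein et al., 2019). Xu et al. (2021) proved a rate $O(1/t)$ for two-layer MLPs in the NTK regime. Ziomek et al. (2025) showed that wide networks can have unbounded outputs and that layer normalization prevents this. Kim (2025) studied MLPs whose training data move away from the test point. The closest work is Yang et al. (2023), whose model and question we adopt. We know of no earlier lower bound on the graph dependence of the rate, and no earlier bound on it for deeper PMLPs.

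**Random Walks and GNNs.** Xu et al. (2018) expanded the Jacobian of a GNN over walks. They related it to random-walk probabilities by assuming that all paths are active with the same probability. Topping et al. (2022) bounded sensitivities by powers of the propagation matrix. We borrow the expansion over walks, but track the actual ReLU gates of the trained kernel predictor along each walk.

**Tools.** The ReLU kernel formula is due to Cho and Saul (2009), and its layerwise use follows Daniely et al. (2016). The decay of angles with depth in Lemma 7 is known for MLPs (see Hayou et al., 2019). Lemma 9 is a form of the bound on weighted least squares of Dikin (1974), Stewart (1989) and Todd (1990), with the determinant proof of Ben-Tal and Teboulle (1990). Appendix D.3 adapts a standard eigenvalue argument (see Oymak and Soltanolkotabi, 2020).

## 5 More Discussions and Conclusion

**Current Limitations and Outlooks.** Like Theorem 1, our results concern infinite-width regression with averaging aggregation. They describe the predictor and do not bound its test risk. Theorem 3 is a worst-case statement about data, so particular data may linearize faster. We have not optimized the exponent $C$. For $L\ge3$ and $\varrho=0$, we do not know whether the eigenvalue condition in Theorem 5 can be dropped.

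**Conclusion.** With fixed weights, a single random walk determines how a wide GNN or PMLP becomes linear. Its probability of reaching the shifted nodes gives the limiting slope, and its effective degree gives the sharp rate. When training itself sees the shift, the predictions saturate instead.

## A Preliminary Lemmas

We write $a\lesssim b$ for $a\le L^Cb$, and $a\asymp b$ when this holds in both directions. Since $L\ge2$, this absorbs absolute constants. In every induction over layers that uses this notation, errors are added and not multiplied. Put
$$\bar z=z/\|z\|,\qquad N_i^\ell=\|z_i^\ell\|,\qquad\Sigma^\ell_{ij}=\langle z_i^\ell,y_j^\ell\rangle,\qquad\tau^\ell_{ij}=\Theta^\ell_{ij}/N_i^\ell.$$
Let $J(c)=c\kappa(c)+\sqrt{1-c^2}/\pi$. Then $J'=\kappa$, so $J$ is convex and increasing. Also $J(c)\ge\max\{c,0\}$ and $J(c)-J(-c)=c$. For $z\ne0$, define
$$U_z\xi=\sqrt2\,g(\xi)\,\mathbf 1\{g(z)>0\}.$$

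**Lemma 6.** *Let $z,y\ne0$ make an angle $\theta$.*

1. *$\langle\Phi(z),\Phi(y)\rangle=\|z\|\|y\|J(\cos\theta)$. The map $\Phi$ is positively homogeneous, norm-preserving and $1$-Lipschitz.*
2. *$U_z$ is a linear isometry with $U_zz=\Phi(z)$. Along a differentiable curve of nonzero vectors, $\frac{d}{dt}\Phi(z)=U_z\dot z$.*
3. *$\langle U_z\xi,\Phi(y)\rangle=(1-\theta/\pi)\langle\xi,y\rangle+\pi^{-1}\|y\|\sin\theta\,\langle\xi,\bar z\rangle$ for every $\xi$.*
4. *$\|U_zy-\Phi(y)\|\le\theta^{3/2}\|y\|$.*

*Proof.* The formula in part 1 is the arc-cosine formula of Cho and Saul (2009). The Lipschitz bound follows from $J(c)\ge c$.

In part 2, the isometry follows from the symmetry $g\mapsto-g$. For the derivative, the Lipschitz bound lets us replace the curve by its tangent line. Dominated convergence then applies, since $g(z)\neq0$ almost surely.

Part 3 is the derivative of part 1 in the direction $\xi$. For unit $y$, part 3 shows that the squared distance in part 4 equals $\frac2\pi(\theta-\sin\theta\cos\theta)\le\theta^3$. ∎

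Define $\beta_1=\beta_2=\pi/2$ and $\cos\beta_{\ell+1}=J(\cos\beta_\ell)$ for $\ell\ge2$. Put
$$\delta=\prod_{\ell=1}^{L-1}(1-\beta_\ell/\pi).$$

**Lemma 7.**

1. *$\delta\gtrsim1$.*
2. *For $\ell\ge2$, any two layer-$\ell$ representations, from any graphs and inputs, make an angle at most $\beta_\ell$.*
3. *If all inputs have last coordinate $1$, every representation in a layer $\ell\le L$ has distance at least $\delta$ from the line $\mathbb Ru^\ell$.*

*Proof.* (1) Let $a_\ell=1-\cos\beta_\ell$. Since the sine increases on $[0,\pi/2]$, for $\ell\ge2$ we have
$$a_{\ell+1}=\int_0^{\beta_\ell}\Big(1-\frac r\pi\Big)\sin r\,dr\le\Big(1-\frac{\beta_\ell}{2\pi}\Big)a_\ell.$$
Using $\beta_\ell\ge\sqrt{2a_\ell}$ gives $a_{\ell+1}^{-1/2}\ge a_\ell^{-1/2}+\sqrt2/(4\pi)\ge a_\ell^{-1/2}+1/9$. Hence $\beta_\ell/\pi\le\sqrt{a_\ell}/2\le5/(\ell+7)$. The product $\delta$ is therefore at least an absolute constant times $L^{-5}$.

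(2) For $\ell=2$, the representations are nonnegative random variables. For the inductive step, Lemma 6(1) and the triangle inequality give
$$\langle z_i^{\ell+1},y_j^{\ell+1}\rangle\ge J(\cos\beta_\ell)\Big(\sum_kP_{\ell+1}(i,k)\|z_k^\ell\|\Big)\Big(\sum_mQ_{\ell+1}(j,m)\|y_m^\ell\|\Big)\ge\cos\beta_{\ell+1}\,\|z_i^{\ell+1}\|\|y_j^{\ell+1}\|.$$

(3) Let $r^\ell=e^\ell-(-e)^\ell$, so that $\|r^\ell\|\le2$. Both $e$ and $-e$ are orthogonal to $u$, so $\langle u^\ell,r^\ell\rangle=0$ at every layer. We have $\langle z_i^1,r^1\rangle=2$, and the identity $J(c)-J(-c)=c$ gives $\langle z_i^2,r^2\rangle=1$. For $\ell\ge2$, convexity of $J$ and part 2 give, inductively,
$$\langle\Phi(z_i^\ell),r^{\ell+1}\rangle\ge(1-\beta_\ell/\pi)\langle z_i^\ell,r^\ell\rangle>0.$$
Averaging preserves lower bounds. Thus $\langle z_i^\ell,r^\ell\rangle\ge2\delta$, which proves the claim. ∎

**Lemma 8.** *Let $h$ be a unit vector, and suppose $\|\hat x_i(t)-a_ih\|\le\sigma_i$ with $a_i\ge0$. Put $a^\ell=P_\ell\cdots P_1a$ and $\sigma^\ell=P_\ell\cdots P_1\sigma$. If the training inputs have norm at most $\sqrt2$, then*
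$$\|z_i^\ell-a_i^\ell h^\ell\|\le\sigma_i^\ell,\qquad a_i^\ell\,\angle(z_i^\ell,h^\ell)\le\pi\sigma_i^\ell,\qquad|\Theta^\ell_{ij}-N_i^\ell T_j^\ell(h)|\le3\ell^2\sigma_i^\ell.$$

*Proof.* The first bound follows by induction from Lemma 6(1). For the second, the distance from $ah$ to a ray at angle $\omega$ is $a\sin\omega$ if $\omega\le\pi/2$, and $a$ otherwise. In both cases it is at least $a\omega/\pi$.

For the third, note that $\|y_j^\ell\|\le\sqrt2$ and $|T_j^\ell(h)|\le\sqrt2\,\ell$. Suppose $|\Theta_{ij}^\ell-a_i^\ell T_j^\ell(h)|\le C_\ell\sigma_i^\ell$, which holds with $C_1=\sqrt2$. By the second bound, the factors $\kappa$ in the recursions for $\Theta$ and $T$ differ by at most $\sigma_i^\ell/a_i^\ell$ when $a_i^\ell>0$. So (1) allows $C_{\ell+1}=C_\ell+\sqrt2\,\ell+\sqrt2$, and hence $C_\ell\le\sqrt2\,\ell^2$. Finally, use $|N_i^\ell-a_i^\ell|\le\sigma_i^\ell$. ∎

Taking $h=u$, $a=t\mathbf 1_A$ and $\sigma_i=\sqrt2$ gives
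$$\|z_i^\ell-tq_i^\ell u^\ell\|\le\sqrt2,\qquad tq_i^\ell\,\angle(z_i^\ell,u^\ell)\le5,\qquad|\tau_{ij}^\ell-T_j^\ell(u)|\le5L^2/N_i^\ell.\tag{2}$$

## B Proof for Theorem 2 and Corollary 4

### B.1 Expanding the Derivative over Walks

By Lemmas 6 and 7, each $z_i^\ell(t)$ is differentiable and Lipschitz, with norm at least $\delta$. Hence all angles and kernel entries are locally Lipschitz. Fix a $t>0$ at which all of them are differentiable. This excludes only a null set.

Let $\theta$ be the angle between $z=z_i^\ell$ and $y=y_j^\ell$. Put $n=(\bar y-\cos\theta\,\bar z)/\sin\theta$, with $n=0$ if $\sin\theta=0$. Then $n\perp z$, $\|n\|\le1$, and
$$\dot\theta=-\langle\dot z,n\rangle/\|z\|.$$
This also holds when $\sin\theta=0$, since $\theta$ is then at an extremum.

Along a walk, define unit vectors $\xi^1=u$ and $\xi^{\ell+1}=U_{z^\ell_{I_\ell}}\xi^\ell$. Define numbers $\vartheta_j^1=\langle u,y_j^1\rangle$ and
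$$\vartheta_j^{\ell+1}=\langle\xi^{\ell+1},y_j^{\ell+1}\rangle+\sum_mQ_{\ell+1}(j,m)\Big[\Big(1-\frac{\theta_m}\pi\Big)\vartheta_m^\ell+\frac{\tau_m}\pi\langle\xi^\ell,n_m\rangle\Big].\tag{3}$$
Here $\theta_m,\tau_m,n_m$ refer to the pair $(I_\ell,m)$ in layer $\ell$.

Let $\mathbb E_{\ell,i}$ denote expectation for the walk started at $I_\ell=i$. The chain rule is linear in the derivatives of the previous layer. Differentiating (1) therefore gives, by induction,
$$\dot z_i^\ell=\mathbb E_{\ell,i}[\mathbf 1_A(I_0)\,\xi^\ell],\qquad\dot\Theta_{ij}^\ell=\mathbb E_{\ell,i}[\mathbf 1_A(I_0)\,\vartheta_j^\ell].$$
In particular,
$$f'(t)-p\,c_v=p\,\mathbb E_*\sum_j\lambda_j\big(\vartheta_j^L-T_j^L(u)\big).\tag{4}$$

### B.2 The Error along One Walk

Fix a walk of positive probability with $I_0\in A$, and put $\varepsilon=\min\{1,D/t\}$. We show that $|\vartheta_j^L-T_j^L(u)|\lesssim\varepsilon^2$ for all $j$.

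**First-order estimates.** Let $\ell\le L-1$, $z=z^\ell_{I_\ell}$ and $\omega_\ell=\angle(z,u^\ell)$. By (2), $\omega_\ell\le5\varepsilon$. By Lemma 6(2) and (4),
$$\|\xi^{\ell+1}-u^{\ell+1}\|\le\|\xi^\ell-u^\ell\|+\omega_\ell^{3/2}.$$
Also $\|z\|\ge\max\{\delta,tM_\ell-\sqrt2\}\gtrsim1+tM_\ell$. Together with (2) and $n_m\perp z$, these facts give
$$\|\xi^\ell-\bar z\|\lesssim\varepsilon,\qquad|\langle\xi^\ell,n_m\rangle|\lesssim\varepsilon,\qquad|\tau_m-T_m^\ell(u)|\lesssim\varepsilon.\tag{5}$$

Now fix a training node $m$ and drop its index. Write $y=y_m^\ell$, $T=T_m^\ell(u)$ and $\eta=\angle(u^\ell,y)$. Then $|\theta-\eta|\le5\varepsilon$. By Lemma 7(3), $\|y\|\gtrsim1$ and $\sin\eta\gtrsim1$.

**The inner-product term.** Let $b_m^\ell=\langle\xi^\ell-u^\ell,y_m^\ell\rangle$, so that $b_m^1=0$. Lemma 6(3) and the identity $\langle\xi^\ell,\bar z\rangle=1-\frac12\|\xi^\ell-\bar z\|^2$ give
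$$\langle\xi^{\ell+1}-u^{\ell+1},\Phi(y)\rangle=\Big(1-\frac\theta\pi\Big)b_m^\ell+\frac{\|y\|}\pi\Big[\sin\theta-\sin\eta-(\theta-\eta)\cos\eta-\frac{\sin\theta}2\|\xi^\ell-\bar z\|^2\Big].$$
By Taylor's theorem and (5), the bracket has absolute value $\lesssim\varepsilon^2$. Averaging over $m$ and summing over layers yields
$$|b_j^\ell|\lesssim\varepsilon^2\qquad\text{for all }j\text{ and all }\ell\le L.\tag{6}$$

**The gate term.** Put $E=\eta-\theta+\langle\xi^\ell,n\rangle$. Then $|E|\lesssim\varepsilon$ by (5). The definition of $n$ gives
$$E\sin\theta=\big[\cos\eta-\cos\theta+(\eta-\theta)\sin\theta\big]+\frac{b_m^\ell}{\|y\|}+\frac{\cos\theta}2\|\xi^\ell-\bar z\|^2.$$
Each of the three terms has absolute value $\lesssim\varepsilon^2$. Since $\sin\eta\le\sin\theta+5\varepsilon$ and $\sin\eta\gtrsim1$, it follows that $|E|\lesssim\varepsilon^2$.

Subtract from the bracket in (3) its counterpart $(1-\eta/\pi)T$ in the recursion for $T_j^{\ell+1}(u)$. The difference is
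$$\Big(1-\frac\theta\pi\Big)(\vartheta_m^\ell-T)+\frac T\pi E+\frac{\tau-T}\pi\langle\xi^\ell,n\rangle.$$
The last two terms have absolute value $\lesssim\varepsilon^2$. With (6), we obtain
$$\max_j|\vartheta_j^{\ell+1}-T_j^{\ell+1}(u)|\le\max_j|\vartheta_j^\ell-T_j^\ell(u)|+L^C\varepsilon^2.$$
The difference vanishes at $\ell=1$, so the claim follows.

By (4), $|f'(t)-p\,c_v|\lesssim\|\lambda\|_1\,pR(t)$ for almost every $t$. The function $f$ is locally Lipschitz and $R$ is nonincreasing. Integrating over $[t,t+\Delta t]$ proves Theorem 2. ∎

### B.3 Proof for Corollary 4

Fix $r>0$ and stop the walk at the first layer $\ell\in\{L-1,\dots,1\}$ with $M_\ell<1/r$. From that point it ends in $A$ with probability less than $1/r$. Hence $\Pr(D>r,\ I_0\in A)\le1/r$, and
$$pR(t)=\int_0^t\frac{2r}{t^2}\Pr(D>r,\ I_0\in A)\,dr\le\frac2t.$$
This proves (a).

In (b), the limit holds because $D$ takes finitely many finite values on the event $I_0\in A$. Self-loops and the symmetry of adjacency ensure that $M_{L-1}>0$ on every walk. Therefore
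$$\mathbb E_*D\ge\mathbb E_*[1/M_{L-1}]=p^{-1}\,\mathbb E[M_{L-1}/M_{L-1}]=1/p,$$
and Jensen's inequality completes the proof. ∎

## C Proof for Theorem 3

We choose two training points whose kernels have the same limiting slope. Their difference then obeys a recursion with nonnegative coefficients, all of which decrease from $t$ to $Kt$. This rules out cancellation between walks and between layers.

### C.1 The Training Points

Choose a unit vector $w\in\mathbb R^{d+1}$ orthogonal to $u$ and $e$. Put $b=(u+e)/\sqrt2$, $\gamma=\delta^2/(128L^2)$ and $\phi=\pi/4+\gamma$. Define the unit vectors
$$y_+=\cos\phi\,u+\sin\phi\,e,\qquad y_-=\cos\phi\,u+\sin\phi\,(\cos\gamma\,e+\sin\gamma\,w).$$
Their last coordinates are at least $\sin\phi\cos\gamma\ge1/\sqrt2$. So $y_\pm$ is a positive multiple of $[x_\pm\mid1]$ for some $\|x_\pm\|\le1$. By homogeneity, we may compute kernels with $y_\pm$ as the training input.

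We have $\angle(y_\pm,b)\le2\gamma$ and $z_i^1=\sqrt2\,b+tq_i^1u$. The vectors $z_i^1,u,b,y_\pm$ have nonnegative coordinates in the basis $u,e,w$. Together with Lemma 7(2), this shows that the angles among their layer-$\ell$ representations are at most $\beta_\ell$, including for $\ell=1$.

### C.2 Monotonicity across Scales

Fix $y\in\{y_+,y_-\}$. We omit node and layer indices when they are clear. Let $X$ stand for either the cosine $c=\Sigma/N$ or the ratio $\tau=\Theta/N$. Its node-independent reference values $X_0$ and $X_\infty$ are
$$c_0=\langle b^\ell,y^\ell\rangle,\quad\tau_0=T^\ell(b),\qquad c_\infty=\langle u^\ell,y^\ell\rangle,\quad\tau_\infty=T^\ell(u).$$
All four are nonnegative. We claim that, for all nodes, all layers and all $t\ge0$,
$$N(X-X_\infty)\asymp1,\qquad N(X_0-X)\asymp tq.\tag{7}$$
The upper bounds follow from Lemma 8, applied once as in (2) and once with $h=b$, $a_i=\sqrt2$ and $\sigma=t\mathbf 1_A$. We now prove the lower bounds.

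**First lower bound.** In layer one, $N\le\sqrt2+tq$, so
$$N(c-c_\infty)\ge\sqrt2\,(c_0-c_\infty)\ge\sqrt2\,(\cos2\gamma-\cos\phi)\ge1/3.$$
The triangle inequality and convexity of $J$ give
$$N_i^{\ell+1}(c_i^{\ell+1}-c_\infty^{\ell+1})\ge\sum_kP_{\ell+1}(i,k)N_k^\ell\big(J(c_k^\ell)-J(c_\infty^\ell)\big)\ge\kappa(c_\infty^\ell)\sum_kP_{\ell+1}(i,k)N_k^\ell(c_k^\ell-c_\infty^\ell).$$
Hence $N(c-c_\infty)\ge\delta/3$ in every layer.

Next, $\tau-\tau_\infty\ge c-c_\infty$ by induction. This is an equality in layer one. If it holds in layer $\ell$, then $\tau\ge\tau_\infty$ there, and (1) gives
$$\Theta_i^{\ell+1}-\Sigma_i^{\ell+1}\ge\kappa(c_\infty^\ell)\,\tau_\infty^\ell\sum_kP_{\ell+1}(i,k)N_k^\ell\ge(\tau_\infty^{\ell+1}-c_\infty^{\ell+1})N_i^{\ell+1}.$$

**Second lower bound.** Put $m^1=y-\langle y,b\rangle b$ and $m^{\ell+1}=U_{b^\ell}m^\ell$, so that $m^\ell\perp b^\ell$. Since $\gamma$ is small,
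$$\langle u,m^1\rangle\le(\cos\gamma-\sin\gamma-\cos2\gamma)/\sqrt2\le-\gamma/2.$$
By Lemma 6(3), $\langle\Phi(z),m^{\ell+1}\rangle=(1-\angle(z,b^\ell)/\pi)\langle z,m^\ell\rangle$. Induction then gives
$$\langle z_i^\ell,m^\ell\rangle\le-\delta\gamma\,tq_i^\ell/2.$$

The map $\Phi$ does not increase angles, so $\angle(y^\ell,b^\ell)\le2\gamma$. Applying Lemma 6(4) in each layer yields
$$\|y^\ell-\langle y,b\rangle b^\ell-m^\ell\|\le L(2\gamma)^{3/2}=\delta\gamma/4.$$
The projection of this vector orthogonally to $b^\ell$ is $y^\ell-c_0b^\ell-m^\ell$, so it obeys the same bound. The component of $z_i^\ell$ orthogonal to $b^\ell$ has norm at most $tq_i^\ell$, by Lemma 8. Writing $a=\langle z,b^\ell\rangle\le N$, we conclude that
$$\Sigma\le c_0a-\delta\gamma\,tq/4.\tag{8}$$
This is the required bound for $X=c$. In particular, $c\le c_0<1$.

For $X=\tau$, we show by induction that $\Theta-\Sigma\le(\tau_0-c_0)a$. Both sides vanish in layer one. If it holds in layer $\ell$, then $0\le\Theta\le\tau_0a$ there, by (8) and the first lower bound. Hence
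$$\Theta_i^{\ell+1}-\Sigma_i^{\ell+1}\le\kappa(c_0^\ell)\,\tau_0^\ell\sum_kP_{\ell+1}(i,k)a_k^\ell\le(\tau_0^{\ell+1}-c_0^{\ell+1})\,a_i^{\ell+1},$$
where the last step uses $J(c)\ge c$. Adding (8) gives $\Theta\le\tau_0N-\delta\gamma\,tq/4$. This proves (7).

**Consequence.** By (7), there is a number $1\le\Lambda\lesssim1$, depending only on $L$, such that
$$\frac{tq}\Lambda\le\frac{X_0-X}{X-X_\infty}\le\Lambda tq.$$
Taking $t=0$ in (7) also gives $X_0-X_\infty\gtrsim1$. Set $K=2\Lambda^2$, and let $\psi(r)=\min\{r,1/r\}$ with $\psi(0)=0$. The ratio above is at most $\Lambda tq$ at distance $t$ and at least $2\Lambda tq$ at distance $Kt$. Therefore
$$X(t)-X(Kt)\ge(X_0-X_\infty)\Big(\frac1{1+\Lambda tq}-\frac1{1+2\Lambda tq}\Big)\gtrsim\psi(tq).\tag{9}$$

### C.3 The Difference of the Two Kernels

Use subscripts $\pm$ for the two training points, and put $\Gamma=\Sigma_+-\Sigma_-$ and $H=\Theta_+-\Theta_-$. In layer one, at every node and for every $t$,
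$$\Gamma^1=H^1=\sin\phi\,(1-\cos\gamma)\gtrsim1.$$
For $F\in\{J,\kappa\}$, write $F[c_+,c_-]=\int_0^1F'(rc_++(1-r)c_-)\,dr$. Since $\Gamma=N(c_+-c_-)$, subtracting the two recursions gives
$$\Gamma^{\ell+1}=P_{\ell+1}\big(J[c_+,c_-]\,\Gamma^\ell\big),$$
$$H^{\ell+1}-\Gamma^{\ell+1}=P_{\ell+1}\big(\kappa(c_+)H^\ell+\tau_-\,\kappa[c_+,c_-]\,\Gamma^\ell\big).$$
The products are taken node by node in layer $\ell$.

Both $J$ and $\kappa$ are increasing and convex on $[0,1)$. By (9), every coefficient above is nonnegative and no larger at $Kt$ than at $t$. By induction, the same is true of $\Gamma^\ell$ and $H^\ell-\Gamma^\ell$. Hence
$$H_o^L(t)-H_o^L(Kt)\ge\Gamma_o^L(t)-\Gamma_o^L(Kt)=\Gamma^1\,\mathbb E\Big[\prod_{\ell=1}^{L-1}G_\ell(t)-\prod_{\ell=1}^{L-1}G_\ell(Kt)\Big],$$
where $G_\ell$ is $J[c_+,c_-]$ at the node $I_\ell$ in layer $\ell$.

We have $G_\ell\ge1-\beta_\ell/\pi$. Since $J''=\kappa'\ge1/\pi$, (9) also gives $G_\ell(t)-G_\ell(Kt)\gtrsim\psi(tM_\ell)$. For each $\ell$, the difference of products is therefore at least $\delta\,(G_\ell(t)-G_\ell(Kt))\gtrsim\psi(tM_\ell)$. Moreover, by the definition of $M_\ell$,
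$$\mathbb E\,\psi(tM_\ell)=tp\,\mathbb E_*\min\{1,(tM_\ell)^{-2}\}.$$
Averaging over $\ell$, we obtain
$$H_o^L(t)-H_o^L(Kt)\gtrsim tp\,R(t).\tag{10}$$

The two trained predictors are positive multiples of $\Theta^L_{o,\pm}$. Since $\langle u,y_+\rangle=\langle u,y_-\rangle=\cos\phi$, these two kernels have the same value $\tau_\infty^L\in[1/2,L]$. In particular $c_v>0$. The signed relative errors at step $(K-1)t$ differ in absolute value by
$$\frac{H_o^L(t)-H_o^L(Kt)}{(K-1)\,tp\,\tau_\infty^L}\gtrsim R(t).$$
At least one of them is therefore $\gtrsim R(t)$ in absolute value.

For both models, $\|\lambda\|_1/c_v\le1/\tau_\infty^L\le2$. The upper bound now follows from Theorem 2. ∎

## D Proof for Theorem 5

In this section, $O(\cdot)$ refers to $t\to\infty$ with everything else fixed.

### D.1 The Structure of the Kernel

Call a matrix function *polyhedral* if $W(t)=\sum_{a\in\mathcal A}w_a(t)\,aa^\top$, where $\mathcal A$ is a fixed finite set of vectors and $w_a(t)\ge0$. This class is closed under sums, multiplication by nonnegative functions, and $W\mapsto BWB^\top$ for a fixed matrix $B$.

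**Lemma 9.** *If $W$ is polyhedral and $W_{SS}$ is invertible, then $W_{iS}W_{SS}^{-1}=O(1)$ for every $i$.*

*Proof.* Write $W=G\operatorname{diag}(w)G^\top$ with $G$ fixed. Let $S'$ be $S$ with its $k$-th element replaced by $i$. By Cramer's rule and the Cauchy–Binet formula, the $k$-th entry of $W_{iS}W_{SS}^{-1}$ is
$$\frac{\sum_Bw_B\det G_{S'B}\det G_{SB}}{\sum_Bw_B(\det G_{SB})^2}.$$
Here $B$ ranges over sets of $|S|$ columns and $w_B=\prod_{a\in B}w_a$. This is a weighted average of the finitely many fixed numbers $\det G_{S'B}/\det G_{SB}$ with nonzero denominator. ∎

**Lemma 10.** *In the transductive setting, for each $\ell$ and with $q=q^\ell$,*
$$\Theta^\ell=\mu\,qq^\top+q\nu^\top+\nu q^\top+W+O(1),$$
*where $0\le\mu=O(t^2)$, $\nu=O(t)$, and $W=O(t)$ is polyhedral.*

*Proof.* By (2), the Gram matrix $\Sigma^\ell$ has this form with $\mu=t^2$, $\nu_i=t\langle z_i^\ell-tq_iu^\ell,u^\ell\rangle$ and $W=0$. This settles $\ell=1$.

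For the inductive step, use $\kappa(c^\ell_{ik})=2\Pr(g(z_i^\ell)>0,\ g(z_k^\ell)>0)$. It turns (1) into
$$\Theta^{\ell+1}=\Sigma^{\ell+1}+P_{\ell+1}\Big(\sum_\chi\pi_\chi\,\chi\Theta^\ell\chi\Big)P_{\ell+1}^\top.\tag{11}$$
Here $\chi$ ranges over diagonal $0/1$ matrices, and $\pi_\chi$ is twice the probability that $\chi_{ii}=\mathbf 1\{g(z_i^\ell)>0\}$ for all $i$.

If $\chi$ is constant on the support of $q$, then $\chi q\in\{q,0\}$, and $\chi\Theta^\ell\chi$ has the stated form.

Otherwise, $\chi$ assigns different signs to two nodes in the support of $q$. Their representations make an angle $O(1/t)$ by (2), so $\pi_\chi=O(1/t)$. Then
$$\pi_\chi\,\chi\Theta^\ell\chi=\pi_\chi\mu\,(\chi q)(\chi q)^\top+O(1),$$
and the first term is polyhedral and $O(t)$.

Finally, multiplication by $P_{\ell+1}$ sends $q^\ell$ to $q^{\ell+1}$. ∎

### D.2 Boundedness and Convergence

Write $q=q^L$, and extend $\lambda$ by zero outside $S$. Let $F=\Theta^L\lambda$ be the vector of all predictions. The eigenvalue condition gives $\lambda=O(1)$, and hence $F_S=Y-\varrho\lambda_S=O(1)$.

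By induction in (11), $\Theta^\ell\succeq\Sigma^\ell\succeq0$. Therefore
$$\Big\|\sum_{k\in S}\lambda_kz_k^L\Big\|^2\le\lambda^\top\Theta^L\lambda=\lambda_S^\top F_S=O(1).$$
By (2), this implies $q^\top\lambda=O(1/t)$.

Choose $j\in S$ with $q_j>0$, and set $\Pi=I-q\,\mathbf 1_{\{j\}}^\top/q_j$. Then $\Pi q=0$ and $\Pi^\top\lambda=\lambda+O(1/t)$. Lemma 10 gives
$$\Pi F=\Pi\nu\,(q^\top\lambda)+\Pi W\lambda+O(1)=W'\lambda+O(1),\qquad W'=\Pi W\Pi^\top+I.$$
The matrix $W'$ is polyhedral and positive definite. Also $(\Pi F)_S=F_S-q_SF_j/q_j=O(1)$, so $W'_{SS}\lambda_S=O(1)$. By Lemma 9, for every node $i$,
$$(W'\lambda)_i=W'_{iS}(W'_{SS})^{-1}\,W'_{SS}\lambda_S=O(1).$$
Thus $F=\Pi F+qF_j/q_j=O(1)$.

For convergence, we use a standard fact. The real field with restricted analytic functions is o-minimal (van den Dries, 1986), so every real function on a half-line that is definable in it is eventually monotone (van den Dries, 1998, Chapter 3). Each $F_i(t)$ is built from $t$ by finitely many arithmetic operations, square roots and applications of $\arccos$, the inverse of $\cos|_{[0,\pi]}$. It is therefore definable. Being bounded and eventually monotone, it converges.

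### D.3 The Eigenvalue Condition

The case $\varrho>0$ follows from $\Theta^L\succeq0$. Now let $L=2$ and $\varrho=0$.

Let $\zeta_1(t),\dots,\zeta_r(t)$ be the distinct affine functions among the $z_i^1(t)$. Then $\Theta^2=B\widetilde\Theta B^\top$, where $B$ is fixed and $\widetilde\Theta$ is the two-layer MLP kernel matrix of the $\zeta_k$. Invertibility of $\Theta^2_{SS}$ forces the rows of $B$ indexed by $S$ to be independent. It thus suffices to bound $\widetilde\Theta$ from below.

For a standard Gaussian vector $g$ and any $a\in\mathbb R^r$,
$$a^\top\widetilde\Theta a\ge2\,\mathbb E\|Z(g)\|^2,\qquad Z(g)=\sum_ka_k\zeta_k\mathbf 1\{\langle g,\zeta_k\rangle>0\}.$$
Fix $k$, and let $s_k=\min_{m\ne k}\sin\angle(\zeta_k,\zeta_m)$, with $s_k=1$ if $r=1$. Decompose $g=g_0\bar\zeta_k+g^\perp$, and consider the event
$$0<|g_0|<\frac{s_k}{2r},\qquad|\langle g^\perp,\bar\zeta_m\rangle|\ge\frac{s_k}{2r}\quad\text{for all }m\ne k.$$
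By independence and a union bound, it has probability at least $s_k/(5r)$. The reflection $g_0\mapsto-g_0$ preserves both the event and the Gaussian law. On the event, it changes $Z$ by exactly $\pm a_k\zeta_k$. Consequently,
$$a^\top\widetilde\Theta a\ge\frac{a_k^2\,\|\zeta_k\|^2s_k}{10r}.$$

It remains to show that $\|\zeta_k\|^2s_k$ is bounded away from zero for large $t$. Every $\zeta_m$ has last coordinate $1$, and there are two cases.

- Suppose $\zeta_k$ is constant. Every other $\zeta_m$ is either a different constant or tends in direction to $u$. In both cases the sine stays bounded away from zero.
- Suppose $\zeta_k$ is not constant. Then $\|\zeta_m\|=O(\|\zeta_k\|)$. The vectors $\zeta_k$ and $\zeta_m-\zeta_k$ span a parallelogram of height at least $1$ over the base $\zeta_m-\zeta_k$. Hence $\|\zeta_k\|\|\zeta_m\|\sin\angle(\zeta_k,\zeta_m)\ge\|\zeta_m-\zeta_k\|$. The right side is the norm of a nonzero affine function of $t$, so it is bounded away from zero for large $t$.

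Choosing $k$ with $|a_k|$ largest completes the proof. ∎
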